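\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{The Horizon Cost of Locally Private Exploration\\ with Linear Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the regret of locally differentially private (LDP) exploration depends on the horizon $H$, in the model of \citet{luyo}, where the users hold the features. For $d$-dimensional linear-mixture MDPs we give an algorithm with regret $\wt O(d^{3/2}H^2\sqrt K/\epsilon)$ over $K$ episodes. This is optimal in $H$, $K$ and $\epsilon$, and also in $d$ when the bound on the parameter norm is at least $d$. We then show that horizon and dimension interact, so that the rate $dH^2\sqrt K/\epsilon$ is out of reach. Even with a parameter of constant norm, two actions and i.i.d.\ users, every LDP algorithm has regret $\wt\Omega(\min\{dH^{9/4},d^{7/6}H^2\}\sqrt K/\epsilon)$ for large $K$. Finally, for linear MDPs with the usual normalization and a fixed initial state, we prove a lower bound of $\wt\Omega(\min\{d^{5/4}H^{9/4},d^{4/3}H^2\}\sqrt K/\epsilon)$.
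\end{abstract}

\section{INTRODUCTION}

In locally private reinforcement learning (RL), each episode belongs to a user who does not trust the learner and sends it only a randomized message. \citet{garcelon} studied this problem in tabular MDPs. \citet{luyo} and \citet{liao} extended it to linear-mixture MDPs, with regret scaling as $H^{5/2}K^{3/4}/\sqrt\epsilon$. The lower bound of \citet{liao} is $\Omega(dH^{3/2}\sqrt K/\epsilon)$, the non-private rate divided by $\epsilon$. Since then, \citet{chenrakhlin} have obtained $\wt O(d^{3/2}\sqrt K/\epsilon)$ regret for linear contextual bandits.

In this paper, we study the parameter on which bandit results are silent, the horizon. A user observes $H$ transitions and has one privacy budget for all of them. If she reports one step at random, the learner keeps a $1/H$ fraction of the data. This suggests a loss of $\sqrt H/\epsilon$ over the non-private rate, and hence regret $dH^2\sqrt K/\epsilon$.

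We show that this guess has the right power of $H$ when $d$ is fixed, but is false when $d$ and $H$ grow together. On the positive side, we give an algorithm with regret $\wt O(d^{3/2}H^2\sqrt K/\epsilon)$, whose dependence on the parameter norm $C_w$ is logarithmic. On the negative side, we prove a lower bound that grows as $H^{9/4}$ until $H$ reaches $(d/C_w)^{2/3}$. The reason is that a trajectory contains $H$ feature vectors but may contain only one informative outcome. The learner needs the geometry of the features to read that outcome, and the $H$ geometries compete for one message. The lower bound allows arbitrary, adaptively chosen randomizers. It also covers linear MDPs, for which \citet{luyo} singled out the server's lack of access to the features as the obstacle to LDP. As far as we know, these are the first bounds for LDP exploration with linear representation that match in the horizon. Tab.~\ref{tab} collects the results.

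\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
Result & Setting & Norm & Regret\\
\hline
\citet{luyo,liao} & LM & $\sqrt d$ & $\wt O(d^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon)$\\
\citet{liao} & LM & $\sqrt d$ & $\Omega(dH^{3/2}\sqrt K/\epsilon)$\\
\citet{chenrakhlin} & Bandit & $1$ & $\wt O(d^{3/2}\sqrt K/\epsilon)$\\
\hline\hline
Thm.~\ref{thm:upper} & LM & any & $\wt O(d^{3/2}H^2\sqrt K/\epsilon)$\\
Cor.~\ref{cor:lower} & LM & $\ge d$ & $\wt\Omega(d^{3/2}H^2\sqrt K/\epsilon)$\\
Cor.~\ref{cor:lower} & LM & $3$ & $\wt\Omega(\min\{dH^{9/4},d^{7/6}H^2\}\sqrt K/\epsilon)$\\
Cor.~\ref{cor:lower}, Thm.~\ref{thm:linear} & LM, L & $\sqrt d$ & $\wt\Omega(\min\{d^{5/4}H^{9/4},d^{4/3}H^2\}\sqrt K/\epsilon)$\\
\hline
\end{tabular}
\caption{Regret under LDP (LM = linear mixture, L = linear). Our lower bounds are stated for $K\ge d^3H^2/\epsilon^2$ and use that the server does not know the features.}
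\label{tab}
\end{table}

\section{PRELIMINARIES}

We consider episodic MDPs with horizon $H$, a finite action set, rewards $r_h(s,a)\in[0,1]$ and transition kernels $P_h$. The state space is layered: step $h$ has its own set of states $\mathcal S_h$, and $P_h$ maps $\mathcal S_h$ and an action to a distribution on $\mathcal S_{h+1}$. We write $V_h^\pi$ and $V_h^\star$ for the value functions.

\begin{assumption}[Linear MDP, \citealp{jin}]\label{asm:L}
For $s\in\mathcal S_h$, we have $r_h(s,a)=\ip{\phi(s,a)}{\vartheta_h}$ and $P_h(\cdot|s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$, with $\phi(s,a)\in\R^d$. Moreover $\|\phi(s,a)\|\le1$, $\|\vartheta_h\|\le\sqrt d$, and $\|\int V\,\mathrm d\mu_h\|\le\sqrt d\|V\|_\infty$ for all bounded $V$.
\end{assumption}

\begin{assumption}[Linear-Mixture MDP, \citealp{ayoub}]\label{asm:LM}
For $s\in\mathcal S_h$, we have $P_h(s'|s,a)=\ip{\phi(s'|s,a)}{w_h}$, with $w_h\in\R^d$ and $\|w_h\|\le C_w$. For every $V$ with values in $[0,1]$, the vector $\phi_V(s,a)=\int\phi(s'|s,a)V(s')\,\mathrm ds'$ has norm at most $1$.
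\end{assumption}

Norms are Euclidean or operator norms unless marked otherwise. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The notations $\wt O$ and $\wt\Omega$ hide logarithmic factors.

\subsection{Locally Private Exploration}

We use the protocol of \citet{luyo}. The server knows $d$, $H$, $K$, $C_w$ and the action set. \emph{It does not know the states or their features}, which belong to the users. In a linear-mixture MDP, a user knows the rewards and features of all states that $\phi$ connects to her initial state, so she can plan. In a linear MDP, she sees the rewards and features of the states she visits.

In episode $k$, the server uses the past messages and its own randomness to choose a decision rule and a randomizer $\mathcal M_k$. A new user starts at $s_{1,k}$ and applies the rule to what she knows, which gives a policy $\pi_k$. She then applies $\mathcal M_k$ to all her data, including her trajectory, and sends the output $Y_k$. All spaces are standard Borel.

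\begin{definition}[Local DP]
An algorithm is $(\epsilon,\delta)$-LDP if every randomizer it can choose satisfies $\mathbb P(\mathcal M_k(\mathfrak u)\in E)\le e^\epsilon\,\mathbb P(\mathcal M_k(\mathfrak u')\in E)+\delta$ for all user data $\mathfrak u,\mathfrak u'$ and all events $E$.
\end{definition}

The regret is $R(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_{1,k})$. We assume $\epsilon\in(0,1)$ throughout.

\section{THE HORIZON IN LINEAR-MIXTURE MDPS}

\begin{algorithm}[t]
\small
\caption{LDP Value-Targeted Regression with One Budget per Trajectory}\label{alg}
\KwIn{$K,H,d,\epsilon,\delta$, failure probability $\alpha$, bound $C_w\ge1$}
Set $L=\log(20dHKC_w/\alpha)$ and $\sigma=18\sqrt{2L\log(2/\delta)}/\epsilon$\\
Set $\kappa=c_2/(\sigma\sqrt{dKL})$, where $c_2$ is a small universal constant\\
Initialize $\wh w_h=0$ and $\Lambda_h=C_w^{-2}I$ for all $h$\\
\For{$k=1,\dots,K$}{
\tcp{User's side}
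Set $V_{H+1}=0$ and, for $h=H,\dots,1$, set $V_h=\max_aQ_h(\cdot,a)$ with
$Q_h=\mathrm{clip}_{[0,1]}\big(r_h/H+\ip{\phi_{V_{h+1}}}{\wh w_h}+2\|\phi_{V_{h+1}}\|_{\Lambda_h^{-1}}\big)$\\
Act greedily with respect to $(Q_h)_h$ and observe $(s_h,a_h)_h$\\
\For{$h=1,\dots,H$}{
$x_h=\phi_{V_{h+1}}(s_h,a_h)$,\quad $u_h=\Lambda_h^{-1/2}x_h$,\quad $b_h=\|u_h\|$\\
$\omega_h=\min\{1,(1-\sum_{i<h}b_i)_+/b_h\}$\quad (ratios are $0$ when $b_h=0$)\\
$g_h=\omega_h\big(\ip{x_h}{\wh w_h}-V_{h+1}(s_{h+1})\big)u_h/b_h$,\quad $W_h=\omega_hu_hu_h^\T/b_h$
}
If $\sum_h\|g_h\|^2>64L$, replace every $g_h$ by $0$\\
Send $\wt g_h=g_h+\sigma\zeta_h$ and $\wt W_h=W_h+\sigma Z_h$ for all $h$\\
\tcp{Server's side}
\For{each $h$ with $\kappa\|\wt W_h\|\le1/2$}{
$\wh w_h\leftarrow\wh w_h-\kappa\Lambda_h^{-1/2}\wt g_h$, and then $\Lambda_h\leftarrow\Lambda_h^{1/2}(I+\kappa\wt W_h)\Lambda_h^{1/2}$
}
}
\end{algorithm}

We start with the upper bound. Alg.~\ref{alg} plans optimistically on the user's side, as in \citet{luyo}, but privatizes different statistics. Each feature is whitened by the current matrix $\Lambda_h$ and weighted by the inverse of its confidence width. The $H$ steps are then released together through a single Gaussian mechanism. The noises $\zeta_h$ and $Z_h$ are independent standard Gaussians, in $\R^d$ and in the space of symmetric matrices with the Frobenius inner product.

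\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\epsilon,\delta,\alpha\in(0,1)$. Alg.~\ref{alg} is $(\epsilon,\delta)$-LDP. Under Asm.~\ref{asm:LM}, for any sequence of initial states, with probability at least $1-\alpha$,
\[
R(K)\le C\,\frac{d^{3/2}H^2\sqrt{K\log(2/\delta)}}{\epsilon}\,\log^2\!\Big(\frac{20dHKC_w}{\alpha}\Big).
\]
\end{theorem}

The next result limits any further improvement.

\begin{corollary}[Lower bound]\label{cor:lower}
Let $d\ge10$, $H\ge2$, $C_w\ge3$, $K\ge d^3H^2/\epsilon^2$ and $0\le\delta\le c\epsilon/K$. For every $(\epsilon,\delta)$-LDP algorithm there is an MDP satisfying Asm.~\ref{asm:LM}, with two actions and i.i.d.\ initial states, on which
\[
\E R(K)\ge\frac{c}{\sqrt{\log d}}\,\min\Big\{C_w^{1/2}dH^{9/4},\ C_w^{1/3}d^{7/6}H^2,\ d^{3/2}H^2\Big\}\frac{\sqrt K}{\epsilon}.
\]
\end{corollary}

Take $\delta=c\epsilon/K$ and $K$ as in the corollary. For fixed $d$ and $C_w$, the minimax regret is $\wt\Theta(H^2\sqrt K/\epsilon)$. For $C_w\ge d$, it is $\wt\Theta(d^{3/2}H^2\sqrt K/\epsilon)$ in all four parameters. For constant $C_w$ and $H\le d^{2/3}$, it is $\wt\Omega(dH^{9/4}\sqrt K/\epsilon)$. In this last regime the non-private regret is $\wt O(dH^{3/2}\sqrt K)$ \citep{zgs}, so local privacy costs a factor $\wt\Omega(H^{3/4}/\epsilon)$.

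\begin{remark}[Variance-aware bounds]
\citet{luyo} found that Bernstein confidence sets did not improve their leading term, because privacy noise dominates. Alg.~\ref{alg} uses the law of total variance at a different place, to bound the \emph{sensitivity} of the message. This makes $\sigma$ logarithmic in $H$.
\end{remark}

\begin{remark}[Few episodes]
Let $C_w=\sqrt d$ and $K\le d^3H^2/\epsilon^2$. Thm.~\ref{thm:general} below, with $J=1$ and $n=K\epsilon^2/H^2$, gives $\E R(K)\ge c\min\{HK/\sqrt{\log d},\ d^{1/2}H^{3/2}K^{3/4}/\sqrt\epsilon\}$.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower}}

\textbf{Upper bound.} The weights $\omega_h$ stop the report once the widths along the trajectory add up to $1$. Up to that step the optimistic values are close to a bounded martingale, so the squared residuals add up to $O(L)$. The message therefore has norm $O(\sqrt L)$. A potential argument keeps $\|\wh w_h-w_h\|_{\Lambda_h}$ below $2$, and the growth of $\log\det\Lambda_h$ bounds the sum of the widths. The proof is in App.~\ref{app:upper}.

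\textbf{Lower bound.} Cor.~\ref{cor:lower} is an instance of the following theorem, proved in App.~\ref{app:lower}.

\begin{theorem}\label{thm:general}
Let $d\ge10$, $H\ge2$, $C_w\ge3$ and $0\le\delta\le c\epsilon/K$. Take an integer $1\le J\le\min\{d,H/2\}$ and a real $0<n\le\min\{Jd^3,K\epsilon^2J^2/H^2\}$. For every $(\epsilon,\delta)$-LDP algorithm there is an MDP satisfying Asm.~\ref{asm:LM}, with two actions and i.i.d.\ initial states, on which
\[
\E R(K)\ge c\,\gamma\,\frac{H^2\sqrt{nK}}{\epsilon},\qquad
\gamma=\min\Big\{\frac1{J\sqrt{\log d}},\ \frac{C_w}{\sqrt d},\ \Big(\frac{dC_w^2}{n}\Big)^{1/4}\Big\}.
\]
\end{theorem}

To deduce the corollary, take $n=Jd^3$. The middle term of $\gamma$ is then at least the last one, so
\[
\gamma\sqrt{n\log d}\ge\min\{d^{3/2}J^{-1/2},\ C_w^{1/2}dJ^{1/4}\}.
\]
If $C_w\ge d$, choose $J=1$. Otherwise choose $J=\lfloor\min\{H/2,(d/C_w)^{2/3}\}\rfloor$. For this choice the second term is the smaller one, and $J\ge\frac14\min\{H,(d/C_w)^{2/3}\}$.

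In the hard instance, an active user makes up to $J$ decisions. Each ends her run with probability $1/(2J)$, and the action affects whether it ends well. The features of each step lie close to an unknown subspace, and only their small orthogonal component matters. The effect of an action is $O(1/J)$, so this component can be very small even when $C_w$ is constant.

The proof rests on two facts. First, given $\Theta(d)$ non-private users, one message reveals $O(\epsilon^2/d)$ nats about all $J$ subspaces \emph{together}. Second, a randomizer that is sensitive to the orthogonal component yields a vector nearly orthogonal to the subspace. Learning the parameters requires $\Omega(d)$ such vectors at each step, and each costs $\Omega(d)$ nats. This is the source of the threshold $Jd^3$.

\section{THE HORIZON IN LINEAR MDPS}

In a linear MDP the unknown kernel can generate the features, so the users need not differ in their initial state.

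\begin{theorem}\label{thm:linear}
Let $d\ge10$, $H\ge3$, $K\ge d^3H^2/\epsilon^2$ and $0\le\delta\le c\epsilon/K$. For every $(\epsilon,\delta)$-LDP algorithm there is an MDP satisfying Asm.~\ref{asm:L}, with two actions, known rewards and a fixed initial state, on which
\[
\E R(K)\ge\frac{c}{\sqrt{\log d}}\,\min\big\{d^{5/4}H^{9/4},\ d^{4/3}H^2\big\}\frac{\sqrt K}{\epsilon}.
\]
\end{theorem}

The proof, in App.~\ref{app:linear}, realizes the experiment behind Thm.~\ref{thm:general} as a linear MDP. The bound applies to every algorithm, whether or not it is based on least-squares value iteration.

\begin{remark}[Private features]
Our kernels are nonnegative on the states of the instance, and these states depend on the unknown parameter. A server given the full list of features could infer the parameter from it. Our lower bounds therefore concern the model with private features, and make no claim about a public feature map.
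\end{remark}

\section{CONCLUSIONS}

We showed that the regret of LDP exploration in linear-mixture MDPs scales as $H^2$ in fixed dimension, and at least as $H^{9/4}$ in high dimension. For $C_w\ge d$ our bounds match up to logarithms.

Two questions remain open. For $C_w<d$ there is a gap in the dimension: at $C_w=\sqrt d$ it is at most $d^{1/4}$, and it equals $d^{1/6}$ once $H\ge d^{1/3}$. For linear MDPs we proved only a lower bound, and we do not know whether $H^2$ is attainable in fixed dimension.

\appendix
\part*{Appendix}

\section{Related Work}

For LDP linear contextual bandits, \citet{zheng} proved a $K^{3/4}$ regret bound. \citet{li} reached $\sqrt K$ with a factor exponential in $d$. \citet{chenrakhlin} obtained $\wt O(d^{3/2}\sqrt K/\epsilon)$, and \citet{clrs} gave an efficient algorithm with regret $\wt O(d^{5/2}\sqrt K/\epsilon)$ for i.i.d.\ contexts. The inverse-width weights of Alg.~\ref{alg} come from the information-weighted regression of \citet{clrs}. Related weights appear in \citet{he} and, with noise adapted to the current geometry, in the jointly private algorithm of \citet{xzhou}. Our update is a noisy form of the online Newton step \citep{hazan}, and Lem.~\ref{lem:var} is a pathwise form of the total-variance argument \citep{azar}.

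In tabular RL, \citet{richard} improved the bounds of \citet{garcelon}. A lower bound of order $H^2S\sqrt K/\epsilon$ is known for time-homogeneous MDPs with $S$ states when the randomizer is fixed before the first episode \citep{tabularlb}. Our randomizers may be adaptive.

Our hard instance borrows the rare transition to a rewarding absorbing state from \citet{zgs}. That rare users are quadratically harder to observe under LDP follows from \citet{duchi}, and was used for regression by \citet{li}. \citet{dagan} used hidden null spaces for $d^2$ memory lower bounds in streaming. Bounding mutual information by a log-determinant goes back to \citet{clarke}, and the passage from approximate to pure LDP is in the spirit of \citet{bun}.

\section{Analysis of the lower bounds}\label{app:lower}

\subsection{The hard instances}\label{app:inst}

Let $m=\lfloor(d-4)/3\rfloor$, so that $m\ge2$ and $d/6\le m\le d/3$. Let $c_0$ be a small universal constant, fixed at the end of the proof. No constant $C$ below depends on $c_0$. Set
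\[
p=\frac{\sqrt{n/K}}{\epsilon},\quad q=\frac1{2J},\quad \Delta=c_0^2J\gamma,\quad \rho=\frac{\sqrt m}{c_0},\quad \tau=\frac{4q\Delta\rho}{C_w},\quad t=(pq\Delta)^2 .
\]
Then $p\le J/H\le1/2$, $\Delta\le c_0^2/\sqrt{\log d}$ and $\tau\le\gamma\sqrt d/C_w\le1$. Also $tK\epsilon^2\le n\gamma^2$, $n\gamma^4\le dC_w^2$ and $n\gamma^2\le d^3$. Hence
\begin{equation}\label{eq:budget}
tK\epsilon^2(\tau^2+1/m)\le Cm^2 .
\end{equation}

\paragraph{Parameters.} Split the first $GJ$ steps into $G=\lfloor H/(2J)\rfloor\ge H/(4J)$ groups of $J$ consecutive steps. For each of these steps $h$, draw independently:
\begin{itemize}
\item a matrix $A_h\in\R^{m\times2m}$ with i.i.d.\ $\mathcal N(0,1/m)$ entries, conditioned on $\|A_h\|\le4$, an event of probability at least $1/2$;
\item a vector $\theta_h$, uniform on the unit sphere of $\R^m$.
\end{itemize}
Let $B_h=\binom{I}{A_h}\in\R^{3m\times2m}$. Let the columns of $O_h\in\R^{3m\times m}$ be an orthonormal basis of $\ker B_h^\T$, chosen as a measurable function of $A_h$. Put $v_h=\frac14C_wO_h\theta_h$. For the remaining steps put $v_h=0$.

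\paragraph{Contexts.} For independent standard Gaussian vectors $z_h\in\R^{2m}$ and $\xi_h\in\R^{3m}$, let
\[
X_h=B_hz_h+\tau\xi_h,\qquad \bar x_h=\frac{X_h}{\max\{\rho,\|X_h\|\}},\qquad
E_h=\big\{\|X_h\|\le\rho,\ \Delta|\ip{\xi_h}{O_h\theta_h}|\le1\big\}.
\]
The context is $x_h=\bar x_h\mathbf 1_{E_h}$. Since $B_h^\T O_h=0$,
\begin{equation}\label{eq:lambda}
\ip{x_h}{v_h}=q\lambda_h,\qquad\text{where }\lambda_h=\Delta\ip{\xi_h}{O_h\theta_h}\mathbf 1_{E_h}\in[-1,1].
\end{equation}
We have $\|X_h\|^2\le18(\|z_h\|^2+\|\xi_h\|^2)$. Gaussian tail bounds therefore give, for small $c_0$,
\begin{equation}\label{eq:tail}
\mathbb P(E_h^c)\le e^{-m/(Cc_0^2)}+2d^{-1/(2c_0^4)}\le c_0d^{-5}.
\end{equation}

\paragraph{The MDP.} The actions are $\pm1$. Each layer has a state \textsf{good}, with reward $1$, and a state \textsf{bad}. Both are absorbing, and all states other than \textsf{good} have reward $0$. A user belongs to each group with probability $p$. With the remaining probability $1-pG\ge1/2$ she starts in \textsf{bad}.

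The initial state of a group member consists of her group index and one independent context for each step of the group. She carries these along deterministically until her group begins. At each step $h$ of the group she moves to \textsf{good}, moves to \textsf{bad}, or continues, with features
\[
\phi(\textsf{good}|s,a)=\Big(\frac q4,\frac{ax_h}2\Big),\quad
\phi(\textsf{bad}|s,a)=\Big(\frac q4,-\frac{ax_h}2\Big),\quad
\phi(\textsf{continue}|s,a)=\Big(\frac{1-q}2,0\Big).
\]
After her group ends, she moves deterministically. Deterministic moves have feature $(1/2,0)$. We take $w_h=(2,v_h)$ and pad all vectors with zeros to dimension $d$. The state space contains only contexts with $|\ip{x_h}{v_h}|\le q$.

By \eqref{eq:lambda}, the three probabilities are $\frac q2(1+a\lambda_h)$, $\frac q2(1-a\lambda_h)$ and $1-q$. Also $\|\phi_V\|\le1$ and $\|w_h\|^2\le4+C_w^2/16\le C_w^2$. Thus Asm.~\ref{asm:LM} holds.

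\subsection{Reduction to one group}

We first treat $(3\epsilon,0)$-LDP algorithms. Fix a group, and condition on the parameters of all other groups and on the server's randomness. Number the steps of the group $1,\dots,J$. Write $A=(A_h)_h$, $\theta=(\theta_h)_h$, $X=(X_h)_h$ and $Y=(Y_1,\dots,Y_K)$.

A member of the group can be generated from a \emph{record} $\mathfrak r=(x,T,o)$, where $x=(x_h)_h$. The exit time $T\in\{1,\dots,J,\infty\}$ is independent of the contexts, with
\[
q_h:=\mathbb P(T=h)=q(1-q)^{h-1}\in[q/2,q].
\]
The winning action $o\in\{\pm1\}$ has conditional mean $\lambda_T$, where $\lambda_\infty=0$. The user exits at step $T$, and she moves to \textsf{good} exactly when $a_T=o$. Given the past messages, the law of her message given $\mathfrak r$ does not involve $(A,\theta)$. It is defined for all contexts in the unit ball, since these are valid when all $v_h$ vanish.

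Given the past messages, let $\nu_k$ be the law of the message of a user outside the group. It does not depend on $(A,\theta)$. By privacy, the message of a member with record $\mathfrak r$ has a density $\ell_k(y|\mathfrak r)$ with respect to $\nu_k$, and $|\ell_k-1|\le e^{3\epsilon}-1\le C\epsilon$. So, given $(A,\theta)$ and the past, $Y_k$ has density
\[
L_k(y)=1-p+p\,\E_{\mathfrak r}\,\ell_k(y|\mathfrak r).
\]
The sensitivity of this density to $\theta_h$ is described by
\[
\psi_{k,h}(y,X)=\tfrac12\big(\ell_k(y|\bar x,h,+1)-\ell_k(y|\bar x,h,-1)\big),\qquad
g_{k,h}(y)=\E_{z,\xi}[\psi_{k,h}(y,X)\xi_h].
\]
We have $|\psi_{k,h}|\le C\epsilon$. We will use repeatedly that $\|\E[F\xi]\|\le\sqrt{2/\pi}\,\|F\|_\infty$ for a standard Gaussian vector $\xi$ and a bounded random variable $F$. In particular $\|g_{k,h}(y)\|\le C\epsilon$. Write $g_{k,h}=g_{k,h}(Y_k)$, which is a function of $(A,Y)$, and define
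\[
\Gamma_h=t\sum_{k=1}^KO_h^\T g_{k,h}g_{k,h}^\T O_h .
\]

\subsection{The messages are sensitive in few directions}

For the analysis only, draw $m$ further members of the group, independently of $Y$ given $(A,\theta)$. For each of them, let $S$ contain the vectors $(z_{i,h},A_hz_{i,h},\xi_{i,h})_h$, the $J$ indicators of the events $E_h$, and $(T_i,o_i)$. Then $S$ determines their records $\mathfrak r_1,\dots,\mathfrak r_m$. Let $\mathbb P$ be the joint law of $(A,\theta,S,Y)$. Expectations are under $\mathbb P$ unless marked otherwise.

Define a second law $\mathbb Q$ by three changes. The matrices $A_h$ are not conditioned on their norm. The indicators and $(T_i,o_i)$ are uniform and independent of everything drawn before. Finally, $Y_k$ is drawn with density
\[
\wh L_k(y)=1-p+\frac pm\sum_{i=1}^m\ell_k(y|\mathfrak r_i)
\]
with respect to $\nu_k$. Under $\mathbb Q$, the pair $(S,Y)$ depends on $A$ only through the products $A_hz_{i,h}$.

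\begin{lemma}\label{lem:kl}
$\KL(\mathbb P\|\mathbb Q)\le CJm^2$.
\end{lemma}
\begin{proof}
We use the chain rule. The matrices contribute at most $J\log2$. The discrete data of one extra member take at most $2^{J+1}(J+1)\le8^J$ values, so all of them contribute at most $mJ\log8$.

Under $\mathbb P$, given $(A,\theta,Y_1,\dots,Y_{k-1})$, the extra records are i.i.d.\ copies of $\mathfrak r$. Hence $\wh L_k(y)$ has mean $L_k(y)$ and variance at most $Cp^2\epsilon^2/m$. Since $\wh L_k\ge1/2$, the $k$-th message contributes at most
\[
\E\int\frac{(L_k-\wh L_k)^2}{\wh L_k}\,\mathrm d\nu_k\le\frac{Cp^2\epsilon^2}{m}.
\]
The sum over $k$ is $Cn/m\le CJm^2$.
\end{proof}

\begin{lemma}\label{lem:null}
There are vectors $\wh g_{k,h}\in\R^{3m}$, functions of $(S,Y)$ only, such that
\[
\E\|\wh g_{k,h}-g_{k,h}\|^2\le C\epsilon^2/m,\qquad \E\|B_h^\T\wh g_{k,h}\|^2\le C\epsilon^2(\tau^2+1/m).
\]
\end{lemma}
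\begin{proof}
The vectors $B_jz_{i,j}$ can be read from $S$. Define
\[
\wh g_{k,h}=\frac1m\sum_{i=1}^m\E_\xi\Big[\psi_{k,h}\big(Y_k,(B_jz_{i,j}+\tau\xi_j)_j\big)\,\xi_h\Big],
\]
where the expectation is over fresh Gaussians $\xi_1,\dots,\xi_J$. Given $(A,\theta,Y)$, the summands are i.i.d., have mean $g_{k,h}$ and have norm at most $C\epsilon$. This proves the first bound.

Given $A$, the centered vector $B_h^\T\xi_h-\tau z_h$ is jointly Gaussian with $X$. Its covariance with $X_h$ is $\tau B_h^\T-\tau B_h^\T=0$, so it is independent of $X$. Therefore
\[
B_h^\T g_{k,h}(y)=\tau\,\E_{z,\xi}[\psi_{k,h}(y,X)z_h],
\]
which has norm at most $C\epsilon\tau$. The second bound follows from the first and $\|B_h\|^2\le17$.
\end{proof}

\begin{lemma}\label{lem:det}
$\sum_{h=1}^J\E\log\det(I+\Gamma_h/m)\le CJm$.
\end{lemma}
\begin{proof}
Write $\wh g_{k,h}=(\alpha_{k,h},\beta_{k,h})\in\R^{2m}\times\R^m$, so that $B_h^\T\wh g_{k,h}=\alpha_{k,h}+A_h^\T\beta_{k,h}$. Let
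\[
D_h=\log\det\Big(I+\frac tm\sum_k\beta_{k,h}\beta_{k,h}^\T\Big).
\]
Let the columns of $U_h\in\R^{2m\times m}$ be an orthonormal basis of the orthogonal complement of $z_{1,h},\dots,z_{m,h}$. Under $\mathbb Q$, given $(S,Y)$, the matrices $A_hU_h$ are independent and have i.i.d.\ $\mathcal N(0,1/m)$ entries. Moreover,
\[
\|B_h^\T\wh g_{k,h}\|\ge\|U_h^\T\alpha_{k,h}+(A_hU_h)^\T\beta_{k,h}\|.
\]
Applying Clm.~\ref{clm:gauss} to each of the $m$ columns of each $A_hU_h$ gives $\E_{\mathbb Q}e^F\le1$, where
\[
F=\sum_h\Big(\frac m2D_h-\frac t2\sum_k\|B_h^\T\wh g_{k,h}\|^2\Big).
\]
The Donsker--Varadhan inequality gives $\E F\le\KL(\mathbb P\|\mathbb Q)$. By Lems.~\ref{lem:kl} and~\ref{lem:null} and \eqref{eq:budget}, we get $\sum_h\E D_h\le CJm$.

It remains to compare $\Gamma_h$ with $D_h$. Let $N_h=\binom{-A_h^\T}{I}$, so that $\|N_h\|^2\le17$. Then
\[
g_{k,h}=N_h\beta_{k,h}+e_{k,h},\qquad e_{k,h}=g_{k,h}-\wh g_{k,h}+(B_h^\T\wh g_{k,h},0).
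\]
We use $(a+b)(a+b)^\T\preceq2aa^\T+2bb^\T$, and $\log\det(I+M+M')\le\log\det(I+M)+\Tr M'$ for $M,M'\succeq0$. These give
\[
\log\det(I+\Gamma_h/m)\le m\log34+D_h+\frac{2t}m\sum_k\|e_{k,h}\|^2 .
\]
By Lem.~\ref{lem:null} and \eqref{eq:budget}, the last term has expectation at most $Cm$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:general}}

\begin{lemma}\label{lem:info}
$\sum_{h=1}^JI(\theta_h;Y\mid A,\theta_{-h})\le CJm$.
\end{lemma}
\begin{proof}
We first remove the truncation. Let $f_k(y,X)$ be the mean of $\ell_k(y|\bar x,T,o)-1$ over $T$ and a \emph{uniform} sign $o$. For $\theta'=(\theta'_h)_h$ with $\|\theta'_h\|\le2$, define
\[
L_k^{\theta'}(y)=1+p\,\E_Xf_k(y,X)+p\Delta\sum_hq_h\ip{g_{k,h}(y)}{O_h\theta'_h}.
\]
This function is affine in $\theta'$ and integrates to $1$ against $\nu_k$. It is at least $1-p-C\Delta\ge1/4$ for small $c_0$, so it is a probability density.

Both $(L_k-1)/p$ and $(L_k^\theta-1)/p$ are expectations over $(z,\xi)$, and their integrands agree on $\bigcap_hE_h$. Both integrands are at most $C\epsilon(1+\sum_hq_h|\ip{\xi_h}{O_h\theta_h}|)$ in absolute value. By Cauchy--Schwarz and \eqref{eq:tail}, $(L_k-L_k^\theta)^2\le Cp^2\epsilon^2Jd^{-5}$. Bounding $\KL$ by $\chi^2$ gives
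\begin{equation}\label{eq:ideal}
\E\sum_k\log\frac{L_k(Y_k)}{L_k^\theta(Y_k)}\le CnJd^{-5}\le C.
\end{equation}

Now fix $h$. Let $\mathcal L(u)=\prod_kL_k^{(u,\theta_{-h})}(Y_k)$, and let $\bar{\mathcal L}$ be its average over the ball of radius $2$ in $\R^m$. Then $\bar{\mathcal L}$ is the density of a law for $Y$ that does not depend on $\theta_h$. By the variational bound on mutual information and \eqref{eq:ideal},
\begin{equation}\label{eq:variational}
I(\theta_h;Y\mid A,\theta_{-h})\le C+\E\log\big(\mathcal L(\theta_h)/\bar{\mathcal L}\big).
\end{equation}

We bound this ratio for each realization. Let $\mathcal E=\{s:s^\T(I+\Gamma_h/m)s\le1\}$, a symmetric subset of the unit ball. For $s\in\mathcal E$, put $\iota_k=p\Delta q_h\ip{g_{k,h}}{O_hs}/L_k^\theta(Y_k)$. Then $|\iota_k|\le C\Delta\le1/2$ and $\sum_k\iota_k^2\le16s^\T\Gamma_hs\le16m$. By the AM--GM inequality,
\[
\frac{\mathcal L(\theta_h+s)+\mathcal L(\theta_h-s)}2\ge\mathcal L(\theta_h)\prod_k\sqrt{1-\iota_k^2}\ge e^{-16m}\mathcal L(\theta_h).
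\]
Integrating over $\mathcal E$ gives $\bar{\mathcal L}\ge2^{-m}e^{-16m}\det(I+\Gamma_h/m)^{-1/2}\mathcal L(\theta_h)$. We conclude by \eqref{eq:variational} and Lem.~\ref{lem:det}.
\end{proof}

\paragraph{Regret analysis.} By Lem.~\ref{lem:info}, at least half of the steps of the group satisfy $I(\theta_h;Y\mid A,\theta_{-h})\le Cm$. Fix such a step and an episode $k$. Let $\bar a(x)$ be the mean action at step $h$ of a member who has not yet exited and whose context is $x_h=x$, averaged over her other contexts. The function $\bar a$ is determined by $(A,\theta_{-h},Y)$. So is the vector
\[
\wh\theta=\sqrt{\pi/2}\;O_h^\T\,\E_{z,\xi}[\bar a(\bar x_h)\xi_h],\qquad\text{which satisfies }\|\wh\theta\|\le1 .
\]
A ball of radius $c_1$ covers at most a fraction $(Cc_1)^{m-1}$ of the unit sphere. By Fano's inequality,
\[
\mathbb P(\|\wh\theta-\theta_h\|\le c_1)\le\frac{Cm+\log2}{(m-1)\log(1/(Cc_1))}\le\frac12
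\]
for a small universal $c_1$ that does not depend on $c_0$. Since $1-\ip{\wh\theta}{\theta_h}\ge\|\wh\theta-\theta_h\|^2/2$, we get from \eqref{eq:lambda} and \eqref{eq:tail}
\[
\E\big[|\lambda_h|-\bar a(x_h)\lambda_h\big]\ge\Delta\Big(\sqrt{2/\pi}\;\E\big[1-\ip{\wh\theta}{\theta_h}\big]-2\sqrt{c_0}\Big)\ge\frac{c_1^2\Delta}{8},
\]
once $c_0$ is small enough. This fixes $c_0$.

Exit times do not depend on the actions, and an exit to \textsf{good} earns between $H/2$ and $H$. So the expected regret of an episode is a sum of nonnegative terms, one for each step of each group. The term for step $h$ is $pq_h\,\E[|\lambda_h|-\bar a(x_h)\lambda_h]$ times a factor in $[H/4,H/2]$. Summing over episodes, groups and the selected steps, the regret averaged over the parameters is at least
\begin{equation}\label{eq:final}
c\,KGJ\,pq\Delta H\ge c\,KH^2pq\Delta\ge c\,\gamma H^2\sqrt{nK}/\epsilon .
\end{equation}

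\paragraph{Approximate privacy.} Given an $(\epsilon,\delta)$-LDP algorithm, replace each randomizer by the one from Clm.~\ref{clm:pure}. The new algorithm is $(3\epsilon,0)$-LDP, and the law of the transcript moves by at most $2K\delta$ in total variation. Under any decision rule, the regret of an episode, averaged over the user, is at most $H^2pq\Delta$. So the expected regret changes by at most $2K\delta\cdot KH^2pq\Delta$. For $\delta\le c\epsilon/K$ with $c$ small, this is at most half of the middle expression in \eqref{eq:final}. Some value of the parameters has regret at least the average, which proves the theorem.\qed

\subsection{Proof of Thm.~\ref{thm:linear}}\label{app:linear}

Use the parameters of App.~\ref{app:inst} with $C_w=\sqrt d$ and horizon $H-1$, and prepend one step. Every user starts in a state \textsf{wait}. Just before group $j$ begins, a waiting user enters it with probability $p/(1-(j-1)p)$, so she enters each group with probability $p$. Inside a group, her state at step $h$ is a fresh context $x_h$, and she exits with the same probabilities as before. Continuing from the last step of a group leads to \textsf{bad}.

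In $\R^4\times\R^{3m}$, give \textsf{wait}, \textsf{good} and \textsf{bad} the features $(e_1,0)$, $(e_2,0)$ and $(e_3,0)$. For a context $x$, set $\phi(x,a)=\frac12(e_4,ax)$. Take $\vartheta_h=(e_2,0)$. The first three coordinates of $\mu_h$ are the transition laws of the three named states. At a step that belongs to a group, its fourth coordinate and its last block are
\[
2(1-q)\mathcal D_{h+1}+q(\delta_{\textsf{good}}+\delta_{\textsf{bad}})
\qquad\text{and}\qquad
v_h(\delta_{\textsf{good}}-\delta_{\textsf{bad}}),
\]
where $\mathcal D_{h+1}$ is the law of the next state of a user who continues. At other steps they are zero. These give the required transitions, and
\[
\Big\|\int V\,\mathrm d\mu_h\Big\|^2\le(7+4\|v_h\|^2)\|V\|_\infty^2\le(7+d/4)\|V\|_\infty^2\le d\|V\|_\infty^2 .
\]
Thus Asm.~\ref{asm:L} holds.

The data of a group member can again be generated from her record without knowing $(A,\theta)$. The data of other users do not depend on $(A,\theta)$, and the regret has the same decomposition. The proof of Thm.~\ref{thm:general} used nothing else about the MDP. The choice of $J$ and $n$ made for Cor.~\ref{cor:lower} gives the result.\qed

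\section{Analysis of Algorithm~\ref{alg}}\label{app:upper}

\subsection{Privacy analysis}

The weights satisfy
\begin{equation}\label{eq:weights}
\sum_h\|W_h\|_F=\sum_h\Tr W_h=\sum_h\omega_hb_h=\min\Big\{1,\sum_hb_h\Big\}.
\end{equation}
Before noise is added, the whole message therefore has norm at most $\sqrt{64L+1}\le9\sqrt L$. Its sensitivity is at most $18\sqrt L$, and privacy follows from Clm.~\ref{clm:mech}.

\subsection{Regret analysis}

We drop the episode index when it is clear. The server's test keeps every $\Lambda_h$ positive definite. In this section, write
\[
z_h=\Lambda_h^{1/2}(\wh w_h-w_h),\quad z_h'=z_h-\kappa\wt g_h,\quad v_h=V_h(s_h),\quad \bar v_h=\ip{x_h}{w_h},\quad \eta_h=v_{h+1}-\bar v_h .
\]
Then $v_h,\bar v_h\in[0,1]$, and $\eta_h$ is centered given the history up to $(s_h,a_h)$. Let $\nu$ be the first step with $\sum_{i\le\nu}b_i>1$, or $H+1$ if there is none. Both $\omega_h$ and the event $\{h<\nu\}$ are determined before $s_{h+1}$ is drawn. Let $M_k$ be the quantity \eqref{eq:weights} in episode $k$, and let $\E_k$ denote expectation given the past and $s_{1,k}$.

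\paragraph{The good event.} With probability at least $1-\alpha$, the following statements all hold.
\begin{enumerate}
\item[(a)] In every episode and step, $\|\zeta_h\|$ and $\|Z_h\|$ are at most $C\sqrt{dL}$.
\item[(b)] For every $h$, all partial sums over episodes of each of
\[
\omega_h\eta_h\ip{z_h}{u_h/b_h}\mathbf 1_{\|z_h\|\le2},\quad
\ip{z_h}{\zeta_h}\mathbf 1_{\|z_h\|\le2},\quad
\ip{z_h'}{Z_hz_h'}\mathbf 1_{\|z_h'\|\le3},\quad
\frac{\Tr Z_h}{\sqrt d},\quad
\frac{\Tr(\Lambda_hZ_h)}{\Tr\Lambda_h+K^2}
\]
are at most $C\sqrt{KL}$ in absolute value.
\item[(c)] In every episode, $-2\sum_{h<\nu}\bar v_h\eta_h\le\frac12\sum_{h<\nu}\eta_h^2+8L$.
\item[(d)] $\sum_k\E_kM_k\le\sum_kM_k+C\sqrt{KL}$.
\end{enumerate}
Item (a) is Gaussian concentration. Items (b) and (d) concern martingales with conditionally $C$-sub-Gaussian increments, and follow from Azuma's inequality. For (c), let $\chi_h=-\frac14\bar v_h\eta_h\mathbf 1_{h<\nu}$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\E_k\exp\sum_h(\chi_h-\chi_h^2)\le1$. Hence (c) fails in a given episode with probability at most $e^{-L}$. A union bound gives the claim, and we work on this event from now on.

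Call an episode \emph{valid} if $\|z_h\|\le2$ for all $h$ at its start. In a valid episode, $|\ip{x}{\wh w_h-w_h}|\le2\|x\|_{\Lambda_h^{-1}}$ for all $x$. Backward induction then gives $V_h\ge V_h^\star/H$, and along the trajectory
\begin{equation}\label{eq:bellman}
v_h\le r_h(s_h,a_h)/H+\bar v_h+4b_h .
\end{equation}

\begin{lemma}\label{lem:var}
In a valid episode, the user does not replace the vectors $g_h$ by zero.
\end{lemma}
\begin{proof}
We have $\eta_h^2=(v_{h+1}^2-v_h^2)+(v_h^2-\bar v_h^2)-2\bar v_h\eta_h$. By \eqref{eq:bellman}, $v_h^2-\bar v_h^2\le2(1/H+4b_h)$. Sum over $h<\nu$, and use $\sum_{h<\nu}b_h\le1$ and (c):
\[
\sum_{h<\nu}\eta_h^2\le1+10+\frac12\sum_{h<\nu}\eta_h^2+8L .
\]
Since $\omega_h=0$ for $h>\nu$, it follows that $\sum_h\omega_h^2\eta_h^2\le23+16L$. Now
\begin{equation}\label{eq:g}
g_h=W_hz_h-\omega_h\eta_hu_h/b_h,
\end{equation}
so \eqref{eq:weights} gives $\sum_h\|g_h\|^2\le8+2(23+16L)\le64L$.
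\end{proof}

\begin{lemma}\label{lem:valid}
Every episode is valid, and the server performs every update.
\end{lemma}
\begin{proof}
By (a) and the choice of $\kappa$, for small $c_2$,
\begin{equation}\label{eq:small}
\max\{\kappa\|\wt g_h\|,\ \kappa\|\wt W_h\|\}\le Cc_2/\sqrt K\le1/2 .
\end{equation}
So no update is skipped. In the first episode $\|z_h\|\le1$. Suppose that episodes $1,\dots,k$ are valid. Fix one of them and a step $h$, and drop the index $h$. Let $z^+$ be the value of $z$ after the update. Then $\|z'\|\le3$ and $\|z^+\|^2=\ip{z'}{(I+\kappa\wt W)z'}$. By Lem.~\ref{lem:var} and \eqref{eq:g},
\begin{align*}
\|z'\|^2&=\|z\|^2-2\kappa\ip{z}{Wz}+2\kappa\omega\eta\ip{z}{u/b}-2\kappa\sigma\ip{z}{\zeta}+\kappa^2\|\wt g\|^2,\\
\kappa\ip{z'}{Wz'}&\le2\kappa\ip{z}{Wz}+2\kappa^3\|\wt g\|^2 .
\end{align*}
The terms in $\ip{z}{Wz}$ cancel. Since $\kappa\le1/2$,
\[
\|z^+\|^2\le\|z\|^2+2\kappa\omega\eta\ip{z}{u/b}-2\kappa\sigma\ip{z}{\zeta}+\kappa\sigma\ip{z'}{Zz'}+2\kappa^2\|\wt g\|^2 .
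\]
Sum over episodes $1,\dots,k$, and use (b) and \eqref{eq:small}. In episode $k+1$ we get $\|z\|^2\le1+C\kappa\sigma\sqrt{KL}+Cc_2^2\le4$ for small $c_2$.
\end{proof}

\begin{lemma}\label{lem:width}
For every $h$, $\sum_k\Tr W_{k,h}\le CdL/\kappa$.
\end{lemma}
\begin{proof}
Fix $h$, and index by episodes only. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Together with (b) and \eqref{eq:small}, this gives
\[
\log\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\ge\sum_k\big(\kappa\Tr W_k+\kappa\sigma\Tr Z_k-d\kappa^2\|\wt W_k\|^2\big)\ge\kappa\sum_k\Tr W_k-Cd .
\]
For an upper bound, let $t_k=\Tr\Lambda_k+K^2$. Since $\|x_k\|\le1$ and $b_k\ge\|x_k\|/\sqrt{t_k}$, we have $\Tr(\Lambda_kW_k)=\omega_k\|x_k\|^2/b_k\le\sqrt{t_k}\le t_k/K$. Hence
\[
\log(t_{k+1}/t_k)\le\kappa/K+\kappa\sigma\Tr(\Lambda_kZ_k)/t_k .
\]
By (b), $t_{K+1}\le Ct_1\le C(d+K^2)$. The log-determinant ratio is therefore at most $d\log(C(d+K^2)C_w^2)\le CdL$.
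\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Unroll \eqref{eq:bellman} up to step $\nu$. The difference between $V_\nu$ and $V_\nu^{\pi_k}/H$ is at most $1$, and it is zero if $\nu=H+1$. By optimism,
\[
\frac1H(V_1^\star-V_1^{\pi_k})(s_{1,k})\le\E_k\Big[4\sum_{h<\nu}b_h+\mathbf 1_{\nu\le H}\Big]\le5\,\E_kM_k .
\]
By (d), \eqref{eq:weights} and Lem.~\ref{lem:width},
\[
R(K)\le CH\big(HdL/\kappa+\sqrt{KL}\big)\le C\sigma H^2(dL)^{3/2}\sqrt K .
\]
Substituting $\sigma$ completes the proof.
\end{proof}

\section{Auxiliary Results}

\begin{claim}[Gaussian mechanism, \citealp{dwork}, Thm.~A.1]\label{clm:mech}
Let $\epsilon,\delta\in(0,1)$, and let $f$ be a vector-valued function whose range has diameter at most $D$. Adding $\mathcal N(0,\sigma^2I)$ noise to $f$, with $\sigma\ge D\sqrt{2\log(2/\delta)}/\epsilon$, is $(\epsilon,\delta)$-LDP.
\end{claim}

\begin{claim}\label{clm:pure}
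If $\mathcal M$ is $(\epsilon,\delta)$-LDP and $\delta\le\epsilon/3$, there is a $(3\epsilon,0)$-LDP randomizer within total variation $2\delta$ of $\mathcal M$ on every input.
\end{claim}
\begin{proof}
Fix an input and let $\nu$ be its output law. For any input, discard the part of its output law that is singular to $\nu$, and clip the remaining density to $[e^{-\epsilon},e^\epsilon]$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$. After normalization, the law has moved by at most $2\delta$. The ratio of any two such densities is at most $e^{2\epsilon}(1+\delta)/(1-\delta)\le e^{3\epsilon}$.
\end{proof}

\begin{claim}\label{clm:gauss}
Let $a\sim\mathcal N(0,I_m/m)$ and $t\ge0$. For any $y_k\in\R$ and $\beta_k\in\R^m$,
\[
\E\exp\Big(-\frac t2\sum_k(y_k+\ip{a}{\beta_k})^2\Big)\le\det\Big(I+\frac tm\sum_k\beta_k\beta_k^\T\Big)^{-1/2}.
\]
\end{claim}
\begin{proof}
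The left side equals $(m/2\pi)^{m/2}\int e^{-\Psi(a)}\,\mathrm da$, where $\Psi$ is a nonnegative quadratic with Hessian $\Sigma=mI+t\sum_k\beta_k\beta_k^\T$. The integral equals $e^{-\min\Psi}(2\pi)^{m/2}(\det\Sigma)^{-1/2}$.
\end{proof}

\end{document}
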